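# The Price of a Dummy Blanket: The Exact Trade-off between Dummy Points and Accuracy in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the DUMP framework of Li et al., each user sends a shuffler one possibly randomized value together with some dummy points. We ask how accurate a histogram can be for a given number of dummy points, when the data randomizer, the dummy-point generator and the analyst are all arbitrary.

We answer this question with exact leading constants. Consider $(\epsilon,\delta)$-private protocols for $n$ users and $k$ bins, where $k\to\infty$, $\delta\to0$ and $k\ln^2(1/\delta)=o(n)$. Put

$$\kappa(\theta)=\min_{j\in\mathbb N^+}\frac{j}{1-(1+j\theta)e^{-j\theta}}.$$

A budget of $\kappa(\theta)\,k\ln(1/\delta)$ expected dummy points costs exactly $\theta$ of the privacy budget: for $0<\theta<\epsilon$, the optimal worst-case mean squared error of a count tends to $1/(2\sinh^2((\epsilon-\theta)/4))$. At any constant factor below $\kappa(\epsilon)\,k\ln(1/\delta)$ dummy points, this error is $\Omega(\min\{k\ln(1/\delta),n/k\})$. A new protocol, blockDUMP, attains the whole curve. As $\theta\to0$, its overhead of about $3.351\,k\ln(1/\delta)/\theta$ messages is optimal, including the constant, even among shuffle protocols outside the framework.

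## 1 Introduction

Differential privacy is most accurate when users trust a central analyst, and much less accurate when each user must protect their own report. The shuffle model [2, 3] lies between these cases. Messages are anonymized before the analyst receives them, so one user's random messages help to hide everyone else. Every message must be encrypted and shuffled, which makes their number a main cost of a protocol.

Balle et al. [4] call the random messages produced by data randomization a *privacy blanket*. Li et al. [1] proposed sending random messages in addition to the data, as a *dummy blanket*. Their protocols pureDUMP and mixDUMP use uniform dummy points and offer two compromises between communication and accuracy. They leave other distributions of dummy points to future work. The correlated-noise protocols of Ghazi et al. [5, 6] come close to central accuracy with few extra messages.

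These results show that certain numbers of dummy points suffice. We ask what the best use of each number is. To our knowledge this trade-off has not been determined before.

**Our Contributions.**

*The price of a dummy blanket.* We show that a shortage of dummy points acts as a deduction from $\epsilon$. An accurate $(\epsilon,\delta)$-private protocol with a constant factor fewer than $\kappa(\theta)k\ln(1/\delta)$ dummy points is forced to be $(\epsilon-\theta,o(1))$-private on a large family of datasets. It therefore suffers the error of the smaller budget.

*Instantiation: blockDUMP.* We give a protocol that loses no more than this. It sends dummy points in clumps of about $1.79/\theta$ copies. A block of bins shares one blanket, which the analyst removes by reading an empty reference bin.

*Comparisons.* The error of blockDUMP does not grow with $\ln(1/\delta)$, unlike that of pureDUMP. We also show that the overhead $O(k\ln(1/\delta)/\theta)$ obtained from [6] has the optimal order, including the factor $1/\theta$, and we find the best constant.

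## 2 Background

**Shuffle Model.** Each of $n$ users holds a value in $[k]$ and applies the same randomizer $R$, with private coins. Its output, the user's *report*, is a finite multiset of messages from a countable alphabet $\mathcal Y$. The analyst's *view* is the multiset union of the reports.

**Differential Privacy.** A protocol is $(\epsilon,\delta)$-DP if

$$\mathbb E_D f\le e^\epsilon\,\mathbb E_{D'}f+\delta$$

for all datasets $D,D'$ that differ in one user's value and all $[0,1]$-valued functions $f$ of the view. Integrating over level sets shows that this is equivalent to the usual definition with events. We write $\ell=\ln(1/\delta)$.

**Distributions.** The law $\mathsf{Geo}(a)$ has mass $(1-e^{-a})e^{-ai}$ at each integer $i\ge0$. It is the law of the sum of $n$ independent negative binomial variables $\mathsf{NB}(1/n,e^{-a})$. Its variance is

$$g(a)=\sum_{i\ge1}ie^{-ai}=\frac1{4\sinh^2(a/2)},$$

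which is convex and decreasing in $a$. The central discrete Laplace mechanism with budget $t$ adds the difference of two independent $\mathsf{Geo}(t/2)$ variables to each count. Its variance is

$$v(t)=2g(t/2)=\frac1{2\sinh^2(t/4)}.$$

## 3 Histogram Estimation with a Dummy Budget

### 3.1 Problem Statement

**System Setting.** Let $h_x$ be the number of users holding $x$, and let $\hat h_x$ be its estimate. The *error* and the *overhead* of a protocol are

$$V=\max_D\max_x\mathbb E(\hat h_x-h_x)^2,\qquad m=n\big(\max_x\mathbb E|R(x)|-1\big).$$

The error in frequencies is $V/n^2$. Li et al. average over bins instead of taking the worst bin. The two measures agree for pureDUMP and blockDUMP, but our lower bounds concern the worst bin.

In a *DUMP protocol*, the report consists of one message $R_0(x)$ from a data randomizer and a multiset $G(x)$ from a dummy-point generator. The two use independent coins. Thus $m$ is the worst-case expected number of dummy points. We allow dummy points to be non-uniform, correlated with one another, and dependent on $x$. The analyst may be nonlinear and biased.

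**Threat Model.** The adversary sees the whole view and knows the values of all users but one. Users and the shuffler follow the protocol and do not collude with the analyst.

**Asymptotics.** Limits are taken with $\epsilon>0$ fixed and

$$k\to\infty,\qquad \ell\to\infty,\qquad k\ell^2=o(n).\tag{1}$$

For $\delta=n^{-\Theta(1)}$, this covers every growing $k=o(n/\log^2n)$.

### 3.2 Existing Related Protocols

For $\epsilon\le1$, the calibration of pureDUMP in [1] has $m\approx14k\ell/\epsilon^2$ and $V\approx14\ell/\epsilon^2$. Ghazi et al. [5] obtain discrete Laplace error by sending increments and decrements, hidden in a flood of cancelling pairs. Applying the improved analysis of [6] to each bin gives $V=v(\epsilon-\theta)$ with $m=O(k\ell/\theta)$, for $\theta<\epsilon/2$. Luo et al. [8] combine uniform dummy points with hashing to handle larger domains.

## 4 The Price of a Dummy Blanket

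### 4.1 Overview of Results

Let $\phi(u)=1-(1+u)e^{-u}$, which increases from $0$ to $1$. With $j$ ranging over integers, define

$$\kappa(\theta)=\min_{j\ge1}\frac j{\phi(j\theta)},\qquad 
\kappa^-(\theta)=\min\Big\{\frac1{2\phi(\theta)},\ \min_{j\ge2}\frac{j-1}{\phi(j\theta)}\Big\}\le\kappa(\theta).$$

Both functions are continuous and strictly decreasing. As $\theta\to0$, both $\theta\kappa(\theta)$ and $\theta\kappa^-(\theta)$ tend to

$$c_*=\min_{u>0}\frac u{\phi(u)}=3.3509\ldots,$$

where the minimum is attained at $u=1.793\ldots$ (Appendix A.1).

**Theorem 1.** *Fix $\rho>0$ and assume (1). Let $V^*$ be the infimum of the error over $(\epsilon,\delta)$-DP DUMP protocols with $m\le\rho k\ell$.*

*(a) If $\rho>\kappa(\epsilon)$, let $\theta\in(0,\epsilon)$ solve $\kappa(\theta)=\rho$. Then $V^*\to v(\epsilon-\theta)$.*

*(b) If $\rho<\kappa(\epsilon)$, then $V^*=\Omega(\min\{k\ell,\,n/k\})$.*

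**Theorem 2.** *Fix $\rho>0$ and assume (1). Consider any sequence of $(\epsilon,\delta)$-DP shuffle protocols with $m\le\rho k\ell$.*

*(a) If $\limsup V\le v(\epsilon-\theta)$ for some $\theta\in(0,\epsilon)$, then $\rho\ge\kappa^-(\theta)$.*

*(b) If $\rho<\kappa^-(\epsilon)$, then $V=\Omega(\min\{k\ell,\,n/k\})$.*

### 4.2 Thin Blankets

The following intuition explains the formula. Suppose a bin receives $\mathsf{Poi}(\lambda)$ clumps of $j$ dummy points. With probability roughly $e^{-\lambda\phi(j\theta)}$, only $\lambda e^{-j\theta}$ clumps arrive. Under such a thin blanket, one message more or less changes the likelihood of the bin's count by a factor of about $e^\theta$. Only $\epsilon-\theta$ is then left for everything else that the view reveals.

The protocol can ignore this event only if its probability is below $\delta$. That requires $j\lambda\ge j\ell/\phi(j\theta)$ dummy points per bin, and the best choice of $j$ gives $\kappa(\theta)\ell$.

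It is less obvious why so rare an event should limit typical accuracy. The reason is that an adversary who sees a thin blanket can add the missing clumps and then run the analyst. Whatever is revealed under a typical blanket is therefore also revealed under a thin one.

## 5 Proposed Protocol: blockDUMP

**Design of Algorithms.** The parameters are reals $a,\theta,\sigma>0$ and integers $j,B\ge1$. Set $\lambda=\ell/\phi(j\theta)$. Split $[k]$ into $\lceil k/B\rceil$ blocks of size at most $B$. Each block $\mathcal B$ receives a reference symbol $\star_{\mathcal B}$ that no user holds, and we write $\mathcal B^\star=\mathcal B\cup\{\star_{\mathcal B}\}$. Let $\mathcal U$ be the law on $\{0,\dots,j-1\}$ with mass proportional to $e^{\theta u}$ at $u$.

> **Algorithm 1: User side**, on input $x$. All draws are independent.
>
> 1. Send $x$.
> 2. For each block $\mathcal B$, draw $K\sim\mathsf{Poi}(\lambda/n)$, $H\sim\mathsf{Poi}(\sigma/n)$ and $U_1,\dots,U_H\sim\mathcal U$. Send $jK+U_1+\dots+U_H$ copies of every symbol of $\mathcal B^\star$.
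> 3. For each block $\mathcal B$ and each $y\in\mathcal B$, draw $Z_y^+,Z_y^-\sim\mathsf{NB}(1/n,e^{-a})$. Send $Z_y^+$ copies of $y$ and $Z_y^-$ copies of every symbol of $\mathcal B^\star\setminus\{y\}$.

> **Algorithm 2: Analyst side.** Let $Y_y$ be the number of copies of symbol $y$ received. For $x\in\mathcal B$, output $\hat h_x=Y_x-Y_{\star_{\mathcal B}}$.

The use of two geometric noises under a flood is due to [5], and the shift in the proof of Theorem 4 adapts [6, Lemma 9]. The new ingredients are the flood distribution and the sharing of one reference symbol across a block. Sharing removes the factor of two that cancelling pairs would cost.

From now on, $K$, $H$ and $Z_y^\pm$ denote totals over all users. Each block then has a flood

$$W=jK+U_1+\dots+U_H,\qquad K\sim\mathsf{Poi}(\lambda),\quad H\sim\mathsf{Poi}(\sigma).$$

The floods and the variables $Z_y^\pm\sim\mathsf{Geo}(a)$ are mutually independent. The view is in one-to-one correspondence with the numbers

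$$\hat h_x=h_x+Z_x^+-Z_x^-,\qquad Y_{\star_{\mathcal B}}=W_{\mathcal B}+\sum_{y\in\mathcal B}Z_y^-.\tag{2}$$

**Privacy Analysis.** We need only a one-sided bound on the flood. The terms $U_i$ fill the gaps between multiples of $j$ with the required slope.

**Lemma 3.** *The event $\mathcal G=\{K\ge\lambda e^{-j\theta}\}$ has probability at least $1-\delta$. For every integer $w$,*

$$\Pr[W=w,\ \mathcal G]\le\big(e^\theta+je^{j\theta}/\sigma\big)\Pr[W=w-1].$$

*Proof.* Markov's inequality for $e^{-j\theta K}$ gives

$$\Pr[\mathcal G^c]\le\exp\big(j\theta\lambda e^{-j\theta}-\lambda(1-e^{-j\theta})\big)=e^{-\lambda\phi(j\theta)}=\delta.$$

Let $\pi_i=\Pr[K=i]$. If $i\ge\lambda e^{-j\theta}$, then $i\ge1$ and $\pi_i/\pi_{i-1}=\lambda/i\le e^{j\theta}$. For an independent $U\sim\mathcal U$ we claim that

$$\Pr[jK+U=w,\ \mathcal G]\le e^\theta\Pr[jK+U=w-1].$$

Suppose the left side is positive, and write $w=ji+u$ with $0\le u<j$. If $u\ge1$, the ratio of the two probabilities is $e^\theta$. If $u=0$, it is $(\pi_i/\pi_{i-1})e^{-(j-1)\theta}\le e^\theta$. Conditioning on $H$ and on $U_2,\dots,U_H$ now gives

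$$\Pr[W=w,\ \mathcal G,\ H\ge1]\le e^\theta\Pr[W=w-1].$$

The event $\{W=w,\ \mathcal G,\ H=0\}$ requires $w=ji$ with $i\ge\lambda e^{-j\theta}$. Its probability is then $e^{-\sigma}\pi_i\le e^{-\sigma}e^{j\theta}\pi_{i-1}$. The outcome $H=1$, $K=i-1$, $U_1=j-1$ shows that $\Pr[W=w-1]\ge\sigma e^{-\sigma}\pi_{i-1}/j$. Adding the two cases proves the lemma. ∎

**Theorem 4.** *For all $n$ and $k$, blockDUMP is $(2a+\theta+je^{j\theta}/\sigma,\ \delta)$-DP.*

*Proof.* Let $D'$ arise from $D$ by changing a value $x'$ to $x$, and let $\mathcal B$ be the block of $x$. Consider the injective map on noise vectors

$$Z_{x'}^+\mapsto Z_{x'}^++1,\qquad Z_x^-\mapsto Z_x^-+1,\qquad W_{\mathcal B}\mapsto W_{\mathcal B}-1.$$

By (2), the view of $D$ with a given noise vector equals the view of $D'$ with its image. Let $\mathcal G$ be the event of Lemma 3 for the block $\mathcal B$. The probability of a noise vector jointly with $\mathcal G$ is at most

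$$e^{2a}\big(e^\theta+je^{j\theta}/\sigma\big)\le \exp\big(2a+\theta+je^{j\theta}/\sigma\big)$$

times the probability of its image. Sum over noise vectors and add $\Pr[\mathcal G^c]\le\delta$. ∎

**Accuracy Analysis.** By (2), every estimate is unbiased and $V=2g(a)=v(2a)$.

**Efficiency Analysis.** There are $k+\lceil k/B\rceil$ symbols, so a message has at most $\lceil\log_2k\rceil+1$ bits. Each symbol receives a flood of mean at most $j(\lambda+\sigma)$ and at most $B$ geometric terms. Hence

$$m\le\big(k+\lceil k/B\rceil\big)\Big(\frac{j\ell}{\phi(j\theta)}+j\sigma+\frac B{e^a-1}\Big).$$

Let $j$ attain $\kappa(\theta)$, and take $B=\sigma=\lceil\sqrt\ell\,\rceil$. Together with Theorem 4, this gives the following.

**Corollary 5.** *Fix $a,\theta>0$ with $2a+\theta<\epsilon$. For large $\ell$, blockDUMP is $(\epsilon,\delta)$-DP, has error $v(2a)$, and satisfies*

$$m\le\big(1+O(\ell^{-1/2}+k^{-1})\big)\,\kappa(\theta)\,k\ell.$$

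## 6 Optimality Analysis

Fix $\rho,\theta>0$. In Lemmas 6–8 we consider a sequence of $(\epsilon,\delta)$-DP protocols with $m\le\rho k\ell$, under (1) and the following two assumptions.

- **(H1)** Either $\rho<\kappa^-(\theta)$, or they are DUMP protocols and $\rho<\kappa(\theta)$.
- **(H2)** $V=o(\min\{k\ell,n/k\})$.

We first find many values whose messages are recognizable and whose blankets are thin.

**Lemma 6.** *There are a constant $\eta>0$ and a sequence $\beta\to0$ such that, eventually, the following objects exist: a value $z$, a set $X\subseteq[k]\setminus\{z\}$ with $|X|=\Omega(k)$, and disjoint sets $A_x\subseteq\mathcal Y$ for $x\in X$. Writing $T_x$ for the number of messages in $A_x$, every $x\in X$ satisfies:*

1. *With probability at least $1-\beta$, the report $R(x)$ is a single message in $A_x$.*
2. *$I_x:=n\,\mathbb E\,\phi\big(\theta T_x(R(z))\big)\le(1-2\eta)\ell$.*

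*Proof (Sketch).* Accuracy forces the report laws of different values to be nearly disjoint. The overhead then bounds $\sum_xI_x$. The full proof is in Appendix A.2. ∎

The next lemma is the deduction from the privacy budget.

**Lemma 7.** *For each fixed $N\ge1$ there is a sequence $\zeta_N\to0$ with the following property. Let $D$ have at most $N$ users with values in $X$, with all other users holding $z$. Let $D'$ arise by changing one value in $X$ to another. Then, for every $[0,1]$-valued function $f$ of the view,*

$$\mathbb E_Df\le e^{\epsilon-\theta}\,\mathbb E_{D'}f+\zeta_N.$$

*Proof (Sketch).* Let $x$ be the new value, and reweight both views by $e^{-\theta T_x}$. The normalizing constants differ by a factor close to $e^{-\theta}$, and Lemma 6 keeps the contribution of $\delta$ negligible. A common post-processing step then undoes the reweighting. The full proof is in Appendix A.3. ∎

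**Lemma 8.** *If $\theta<\epsilon$, then $\liminf V\ge v(\epsilon-\theta)$.*

*Proof (Sketch).* Averaging over datasets turns Lemma 7 into a shift inequality for an exchangeable sequence of errors. De Finetti's theorem reduces this to one dimension, where two-sided geometric laws have the least variance. The full proof is in Appendix A.4. ∎

*Proof of Theorems 1 and 2.* Assume only (H1). We draw two conclusions.

- If $\theta>\epsilon$, Lemma 7 with $f=1$ shows that no subsequence satisfies (H2). Hence $V=\Omega(\min\{k\ell,n/k\})$.
- If $\theta<\epsilon$, every subsequence with bounded error satisfies (H2). Hence $\liminf V\ge v(\epsilon-\theta)$ by Lemma 8.

In part (b) of either theorem, continuity gives a parameter larger than $\epsilon$ for which (H1) holds, so the first conclusion applies.

For Theorem 2(a), suppose $\rho<\kappa^-(\theta)$. Then (H1) holds for some $\theta'\in(\theta,\epsilon)$. This gives $\liminf V\ge v(\epsilon-\theta')>v(\epsilon-\theta)$, a contradiction.

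In Theorem 1(a), (H1) holds for every $\theta'\in(0,\theta)$, so $\liminf V^*\ge v(\epsilon-\theta)$. Conversely, let $0<2a<\epsilon-\theta$, and choose $\theta'>\theta$ with $2a+\theta'<\epsilon$. Since $\kappa(\theta')<\rho$, Corollary 5 gives $\limsup V^*\le v(2a)$. Let $2a$ increase to $\epsilon-\theta$. ∎

## 7 Evaluation

Table 1 evaluates the formulas at $\epsilon=1$, where the central discrete Laplace mechanism has error $v(1)\approx7.84$.

| Deduction $\theta$ | Clump size $j$ | Optimal DUMP overhead $\kappa(\theta)$ | Lower bound for all protocols $\kappa^-(\theta)$ | Error $v(1-\theta)$ |
|---|---|---|---|---|
| 1 | 2 | 3.37 | 1.68 | (threshold) |
| 0.5 | 4 | 6.73 | 3.78 | 31.8 |
| 0.24 | 7 | 13.99 | 11.85 | 13.7 |
| 0.1 | 18 | 33.51 | 31.57 | 9.71 |

*Table 1: Limiting trade-off at $\epsilon=1$. Overheads are in units of $k\ell$.*

With the $14k\ell$ dummy points prescribed in [1], pureDUMP has error about $14\ln(1/\delta)$. The best use of the same number has limiting error about $13.7$.

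These figures are limits, and we have not run experiments. The lower-order terms in Section 5 are substantial at values such as $\delta=10^{-6}$. Also, blockDUMP samples Poisson and negative binomial variables, so it lacks the simple sampling that motivated pureDUMP.

## 8 Related Works

**Lower bounds in the shuffle model.** Ghazi et al. [7] prove that single-message protocols have maximum error $\tilde\Omega(\min\{n^{1/4},\sqrt k\})$. Theorem 1(b) shows how many dummy points are needed before such large errors disappear. We do not claim that its rate is tight. Shvets [9] characterizes the limiting minimax error of single-message binary counting. The overlap inequality (3) below follows the Bayesian arguments of [4, 5] and appears for binary inputs in [9, Lemma 5.1]. Moment generating functions give communication lower bounds under pure privacy in [11]. The reweighting in Lemma 7 is Cramér's classical change of measure. We have not seen it used to derive a stronger privacy guarantee from a message budget.

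**Non-negative noise.** Case et al. [12] study non-negative padding distributions. Ghazi et al. [10] use Poisson flooding under pure privacy, and Feldman et al. [13] use dummy points to hide batch sizes. Murakami et al. [14] let the shuffler generate the dummy points. Our lower bounds do not apply to that model, since they use the fact that the blanket comes from many independent users running the same randomizer.

**Central optimality.** Geometric noise is optimal for a single count [15]. Lemma 8 proves the many-bin statement that we need, using Hunt–Stein averaging, de Finetti's theorem [16] and the crossing argument of Karlin and Novikoff [17].

## 9 Conclusions

We determined the limiting trade-off between dummy points and error in the DUMP framework. A budget of $\kappa(\theta)k\ln(1/\delta)$ dummy points leaves exactly $\epsilon-\theta$ for accuracy, and blockDUMP achieves this. For protocols outside the framework, the optimal coefficient lies between $\kappa^-(\theta)$ and $\kappa(\theta)$. Their ratio tends to one as $\theta\to0$, but we have not closed the gap at fixed $\theta$. The exact curves for public-coin protocols and for error averaged over bins also remain open.

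## A Proofs

Implied constants may depend on $\epsilon,\theta,\rho$ and $N$. They never depend on the bin, the dataset or the test function.

### A.1 Properties of $\kappa$ and $\kappa^-$

Since $\phi<1$, only finitely many $j$ matter on any compact range of $\theta>0$. Both functions are therefore continuous and strictly decreasing. Taking $j\theta$ near the minimizer of $u/\phi(u)$ shows that $\theta\kappa(\theta)\to c_*$.

For $\kappa^-$, use $\phi(u)\le u^2/2$. After multiplication by $\theta\le1$, the first term in its definition and all terms with $j\le\theta^{-1/2}$ are at least $\theta^{-1/2}$. The remaining terms are at least $(1-\sqrt\theta)c_*$. Since $\kappa^-\le\kappa$, we get $\theta\kappa^-(\theta)\to c_*$. ∎

### A.2 Proof of Lemma 6

Let $P_x$ be the law of $R(x)$, and put $\omega=4V/n$. By (H2), $n\omega=o(k\ell)$ and $k\omega=o(1)$.

**Overlap.** Let $P$ be any mixture of the laws $P_{x'}$ with $x'\ne x$. Independently give each user the value $x$ with probability $1/2$, and otherwise a value from the mixing distribution. Even given the labeled reports, the least mean squared error for $h_x$ is the expected posterior variance

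$$n\sum_r\frac{P_x(r)P(r)}{2(P_x(r)+P(r))}\ \ge\ \frac n4\sum_r\min\{P_x(r),P(r)\}.$$

This is at most $V$, so

$$\sum_r\min\{P_x(r),P(r)\}\le\omega.\tag{3}$$

In particular, at most one value has $P_x(\emptyset)>\omega$. Discard that value if it exists. Let $z$ be any remaining value, and let $C$ be the set of the others, so that $|C|\ge k-2$. For $x\in C\cup\{z\}$,

$$P_x(\emptyset)\le\omega,\qquad \mathbb E\big(|R(x)|-1\big)_+\le\rho k\ell/n+\omega.\tag{4}$$

**Decoding sets.** Let $Q_x(y)=\Pr[R(x)=\{y\}]$, and let $\bar Q$ be the average of $Q_x$ over $C$. Put $A_z=\{y:Q_z(y)>\bar Q(y)\}$. By (3),

$$Q_z(\mathcal Y\setminus A_z)\le\omega,\qquad\bar Q(A_z)\le\omega.\tag{5}$$

Place each $y\notin A_z$ in one set $A_x$, where $x\in C$ maximizes $Q_x(y)$. On $A_x$, the measure $Q_x$ dominates the average of the other $Q_{x'}$ with $x'\in C$. Thus (3) gives $\sum_{x'\in C\setminus\{x\}}Q_{x'}(A_x)\le k\omega$. Summing over $x$ and using (5),

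$$\frac1{|C|}\sum_{x\in C}Q_x(\mathcal Y\setminus A_x)\le(k+1)\omega=o(1).$$

By (4), $Q_x(\mathcal Y)=1-o(1)$ uniformly over $C$. Markov's inequality now gives $\beta\to0$ such that property 1 holds for all but $o(k)$ values in $C$.

**The sum of the $I_x$.** For a DUMP protocol, $R_0(z)$ has law $Q_z/\Pr[G(z)=\emptyset]$, which is eventually at most $2Q_z$. Also $\phi(\theta t)\le t/\kappa(\theta)$ for all integers $t\ge0$. Disjointness and (5) give

$$\sum_{x\in C}I_x\le\frac{\rho k\ell+2n\omega}{\kappa(\theta)}.$$

For an arbitrary protocol, we claim that every report $r$ with $b\ge2$ messages satisfies

$$\sum_{x\in C}\phi(\theta T_x(r))\le\frac{b-1}{\kappa^-(\theta)}.$$

If some $T_x(r)\ge2$, bound that term by $(T_x(r)-1)/\kappa^-(\theta)$ and each other term by $T_{x'}(r)/\kappa^-(\theta)$. Otherwise the sum is at most $b\phi(\theta)\le2(b-1)\phi(\theta)$, which also suffices. Single-message reports contribute at most $n\omega$ to $\sum_xI_x$, by (5). So (4) gives

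$$\sum_{x\in C}I_x\le n\omega+\frac{\rho k\ell+n\omega}{\kappa^-(\theta)}.$$

In either case of (H1), the average of $I_x$ over $C$ is eventually at most $(1-3\eta)\ell$ for a constant $\eta\in(0,1/3)$. By Markov's inequality, at least $\eta|C|$ values have property 2. Let $X$ consist of those that also have property 1. ∎

### A.3 Proof of Lemma 7

Let the changed value be $x'$ in $D$ and $x$ in $D'$, and write $T=T_x$. Both datasets have the same number $n'\ge n-N$ of users holding $z$.

**Step 1: reweighting.** For each value $u$, define

$$M(u)=\mathbb E\,e^{-\theta T(R(u))},\qquad\tilde P_u(r)=P_u(r)\,e^{-\theta T(r)}/M(u).$$

Let $\tilde{\mathbb E}_D$ denote expectation when users draw their reports independently from these laws. Let $M_D$ be the product of $M(u)$ over the users of $D$. Since $T$ is additive over reports, every bounded function $F$ of the view satisfies

$$\mathbb E_D[Fe^{-\theta T}]=M_D\,\tilde{\mathbb E}_DF.\tag{6}$$

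For $u\in X$, Lemma 6 shows that $T(R(u))=\mathbf 1_{u=x}$ with probability at least $1-\beta$. Hence $M(u)=e^{-\theta\mathbf 1_{u=x}}+O(\beta)$, and $\tilde P_u$ is within $O(\beta)$ of $P_u$ in total variation. In particular,

$$M_{D'}/M_D=M(x)/M(x')=e^{-\theta}+o(1).\tag{7}$$

Let $t=T(R(z))$ and $q=\Pr[t\ge1]$. Then $q\le I_x/(n\phi(\theta))=O(\ell/n)$ and $1-q\le M(z)\le1$. Put

$$\mu=n\,\mathbb E[te^{-\theta t}]=O(\ell),\qquad\tau=\mu-\ell^{2/3}.$$

We have $\ln M(z)\ge-\mathbb E[1-e^{-\theta t}]-q^2$ and $nq^2=o(1)$. The users not holding $z$ contribute $O(1)$ to $\ln M_D$. Therefore, eventually,

$$\ln(M_De^{\theta\tau})\ge-I_x-\theta\ell^{2/3}-O(1)\ge-(1-\eta)\ell.\tag{8}$$

After reweighting, the contribution of the users holding $z$ to $T$ has mean at least $\mu-o(1)$. Its variance is at most $n\,\mathbb E[t^2e^{-\theta t}]/M(z)=O(nq)=O(\ell)$. The other contributions are non-negative, so Chebyshev's inequality gives

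$$\tilde{\mathbb E}_D\mathbf 1_{T<\tau}=O(\ell^{-1/3}).\tag{9}$$

Apply $(\epsilon,\delta)$-DP to the function $f\,e^{-\theta(T-\tau)}\mathbf 1_{T\ge\tau}$, which takes values in $[0,1]$. By (6),

$$\tilde{\mathbb E}_D[f\mathbf 1_{T\ge\tau}]\le e^\epsilon\frac{M_{D'}}{M_D}\,\tilde{\mathbb E}_{D'}f+\frac{\delta}{M_De^{\theta\tau}}.$$

By (8), the last term is at most $e^{-\eta\ell}$. With (7) and (9) we obtain, uniformly in $f$,

$$\tilde{\mathbb E}_Df\le e^{\epsilon-\theta}\,\tilde{\mathbb E}_{D'}f+o(1).\tag{10}$$

**Step 2: restoring the blanket.** Since $M(z)\tilde P_z\le P_z$, there is a law $P^\sharp$ on reports with

$$P_z=M(z)\tilde P_z+(1-M(z))P^\sharp.$$

Define a random map $\Psi$ on views as follows. Draw $J\sim\mathsf{Bin}(n',1-M(z))$. Delete $J$ uniformly chosen messages, or all messages if there are fewer. Then add $J$ independent reports with law $P^\sharp$. This map is the same for $D$ and $D'$.

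We compare $\Psi$, applied to the reweighted view, with an ideal operation. The ideal operation deletes the entire reports of $J$ uniformly chosen users holding $z$, and adds the same new reports. It restores the laws $P_z$ exactly. Its output is therefore within $O(N\beta)$ of the true view in total variation.

Call a message *plain* if it is the entire report of a user holding $z$. Let $\Delta$ be the sum of $|r|+1$ over the reports $r$ of users holding $z$ that have $|r|\ne1$. Since $\tilde P_z\le2P_z$, (4) shows that $\Delta$ has mean $O(k\ell)$. The variable $J$ is independent of $\Delta$ and has mean $O(\ell)$. By (1), $(J+1)(\Delta+N)$ has mean $o(n)$. So for some $\gamma\to0$, the following both hold with probability $1-o(1)$:

- $(J+1)(\Delta+N)\le\gamma n$;
- every user not holding $z$ sends exactly one message.

Condition on reports and on a value of $J$ with these properties. There are at least $n/2\ge J$ plain messages and at most $\Delta+N$ other messages. Hence $\Psi$ selects only plain messages, except with probability at most $2J(\Delta+N)/n\le2\gamma$. Likewise, the ideal operation selects only senders of plain messages, except with probability at most $2\gamma$. Conditioned on these events, each operation deletes a uniformly random $J$-subset of the plain messages. The two outputs are thus within $o(1)$ in total variation.

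So $\Psi$ maps the reweighted view to within $o(1)$ of the true view, for both $D$ and $D'$. Applying (10) to the function $Y\mapsto\mathbb E f(\Psi(Y))$ proves the lemma. ∎

### A.4 Proof of Lemma 8

Put $\epsilon_0=\epsilon-\theta$. We may pass to a subsequence on which $V\to V_0<\infty$, and we must show that $V_0\ge v(\epsilon_0)$.

**Step 1: averaging.** Fix $d\ge2$. Choose distinct $x_1,\dots,x_d\in X$ uniformly at random. Choose counts $c_1,\dots,c_d$ independently and uniformly from $\{1,\dots,d\}$. Let $c_i$ users hold $x_i$, and let the rest hold $z$. The errors $\xi_i=\hat h_{x_i}-c_i$ are exchangeable, and $\mathbb E\xi_1^2\le V$.

Let $e_1,e_2$ be the first two unit vectors. The counts $c'=c-e_1+e_2$ describe a neighboring dataset, and $\xi+e_1-e_2$ is the vector of estimates minus $c'$. The laws of $c$ and $c'$ are within $2/d$ in total variation. So Lemma 7 gives, for every measurable $f:\mathbb R^d\to[0,1]$,

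$$\mathbb Ef(\xi+e_1-e_2)\le e^{\epsilon_0}\big(\mathbb Ef(\xi)+2/d\big)+\zeta_{d^2}.$$

Let $d\to\infty$ slowly enough that $d\le|X|$ and $\zeta_{d^2}\to0$. The second moments are bounded, so along a subsequence all finite-dimensional distributions converge weakly. The limit is an infinite exchangeable sequence, again denoted by $\xi$, with $\mathbb E\xi_1^2\le V_0$. It satisfies

$$\mathbb Ef(\xi+e_1-e_2)\le e^{\epsilon_0}\,\mathbb Ef(\xi)\tag{11}$$

for all continuous $[0,1]$-valued functions of finitely many coordinates. By regularity and the monotone class theorem, (11) holds for all non-negative measurable $f$.

**Step 2: reduction to one dimension.** De Finetti's theorem [16] states that the empirical distributions of an infinite exchangeable real sequence converge weakly, almost surely, to a random law $\nu$. Given $\nu$, the sequence is i.i.d. with law $\nu$.

Changing two coordinates does not change $\nu$. Apply (11) to $f=F(\nu)\mathbf 1_S(\xi_1)\mathbf 1_{S'}(\xi_2)$ with arbitrary $F\ge0$. It follows that, almost surely,

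$$\nu(S-1)\,\nu(S'+1)\le e^{\epsilon_0}\,\nu(S)\,\nu(S')\tag{12}$$

for all intervals $S,S'$ with rational endpoints, and hence for all Borel sets.

Fix such a $\nu$ with finite second moment. Let $a$ and $b$ be the least numbers such that

$$\nu(S-1)\le e^a\nu(S),\qquad\nu(S+1)\le e^b\nu(S)\qquad\text{for all }S.$$

They are finite, by (12) with one set equal to $\mathbb R$. They are positive, because no probability law is invariant under a unit shift. Taking suprema in (12) gives $a+b\le\epsilon_0$.

Now condition a sample from $\nu$ on its fractional part, which unit shifts preserve. Almost surely, the conditional mass function $p$ of the integer part has finite variance and satisfies

$$e^{-a}\le p(i+1)/p(i)\le e^b\qquad(i\in\mathbb Z).\tag{13}$$

**Step 3: the least variance.** The difference of independent $\mathsf{Geo}(a)$ and $\mathsf{Geo}(b)$ variables has variance $g(a)+g(b)$. Its mass is proportional to $e^{-ai}$ for $i\ge0$ and to $e^{bi}$ for $i\le0$. Let $p_0$ be a mixture of its translates by $i_0$ and $i_0+1$, chosen to have the same mean as $p$. Then $\operatorname{Var}(p_0)\ge g(a)+g(b)$.

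By (13), the ratio $p/p_0$ is non-increasing up to $i_0$ and non-decreasing from $i_0+1$. So the set $\{p<p_0\}$ is an interval of integers. If it is empty, then $p=p_0$. It cannot be $\mathbb Z$ or a half-line, since the total masses and the means agree. If it is $\{u,\dots,w\}$, then every term of

$$\sum_i(i-u)(i-w)\big(p(i)-p_0(i)\big)=\operatorname{Var}(p)-\operatorname{Var}(p_0)$$

is non-negative. In all cases, since $g$ is convex and decreasing,

$$\operatorname{Var}(p)\ge g(a)+g(b)\ge2g(\epsilon_0/2)=v(\epsilon_0).$$

Averaging over the fractional part and over $\nu$ gives $V_0\ge\mathbb E\xi_1^2\ge v(\epsilon_0)$. ∎
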